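# How much observational noise can deterministic reinforcement learning dynamics tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that misreads the state of its environment with small probability $\nu$ loses only $O(\nu)$ if it already knows how to act. We ask what it loses if it has to learn. We study the deterministic, infinite-batch learning dynamics of Barfuss and Mann for memoryless agents with intensity of choice $\beta$, discount factor $\gamma$, rewards in $[0,1]$ and a fixed number of actions.

For $\nu=e^{-\kappa\beta}$ and $\beta\to\infty$, the worst regret of a fixed point, over ergodic environments of any size, tends to $\max(\gamma-\kappa,0)$. This holds under standard temporal-difference policy evaluation. For the variant evaluation printed by Barfuss and Mann, the critical $\kappa$ lies between $\gamma$ and $2\gamma$. Under either evaluation, the best choice of $\beta$ leaves a worst-case regret of order $1/\ln(1/\nu)$.

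Trajectories have no such size-independent tolerance. Given enough actions, large $\beta$, a small learning rate and any $0<\nu\le e^{-2\beta}$, we construct an environment with $O(\ln(1/\nu)/\beta)$ states in which the noiseless learner and all fixed points of the noisy learner earn nearly the maximal reward. Yet uniform noise of level $\nu$ sends almost every initial policy into a perpetual rotation with nearly the minimal reward. For $\gamma<0.618$, this number of states is optimal up to a constant factor.

## 1 Introduction

Every sense organ fails now and then. When failures are rare, it is tempting to leave them out of a model. For a learning agent this is risky. What the agent knows about a situation comes from the occasions on which it seemed to be in that situation. If the situation is rarer than the perceptual errors, most of those occasions were false alarms. And how rare it is depends on what the agent has learned so far.

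Barfuss and Mann [1] derived deterministic learning dynamics that capture this feedback. They found numerically that partially observant agents tend to need more exploration and a shorter time horizon, in the right combination. They also found that completely uninformative observations can produce a limit cycle of minimal reward. How faint must the noise be before such effects disappear?

Existing theory identifies the values learned under a given policy [2] and shows that fixed points exist when the policy responds continuously to the values [3]. Later convergence and near-optimality results use a prescribed exploration policy [4, 5]. Classical loss bounds require either a uniformly small approximation error [6] or a bound on how poorly the data cover the states [7]. Faint noise gives neither: its errors are small on average and can be large in the states that the learner avoids.

It is known that such errors can do harm. Under state aggregation, misjudging rarely visited states can cause oscillation or convergence to the worst policy [8]. Satpathy [9] characterizes how a coarse learner values rarely chosen options and constructs attracting cycles. Gözel [10] solves a linear-quadratic example in which learning loses more than the restricted policy class does. In these works the confusion between states is a fixed, substantial feature of the problem. The closest precedent for *vanishing* noise is Bagwell's observation that the slightest noise removes the value of commitment in pure equilibria [11]. For the related case of small observation costs, quantal response restores that value [12]. We know of no earlier quantitative noise threshold for the learning problem.

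In this work, we find that fixed points and trajectories give different answers. Consider memoryless agents with large $\beta$. Under standard evaluation, the boundary between harmless and harmful noise for fixed points is, to leading order,

$$\beta\gamma=\ln(1/\nu),$$

whatever the number of states $Z$ (Theorems 1 and 3). Trajectories can fail far inside the harmless region. With enough actions and a small learning rate, noise of size $e^{-\Theta(\beta Z)}$ can destroy learning from almost every initial policy (Theorem 4). For $\gamma<0.618$ this order of the exponent is optimal (Theorem 2).

## 2 Background

### 2.1 Environments with observational noise

**Definition.** An environment has $Z$ states, $M\ge2$ actions, transition probabilities $T(s,a,s')$ and expected rewards $r(s,a)\in[0,1]$. It is ergodic in the sense that uniformly random actions give an irreducible chain.

Observations carry the names of states. The noise level is at most $\nu\le1/2$ if the observation function satisfies $O(s,s)\ge1-\nu$ for all $s$. *Uniform noise* replaces the state by a uniformly random one with probability $\nu$.

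**Policies.** A memoryless policy $X(o,a)>0$ induces the state policy $Y(s,a)=\sum_oO(s,o)X(o,a)$. Let $P$ be its stationary distribution and $\rho(X)$ its average reward. The beliefs are $B(o,s)\propto P(s)O(s,o)$. We write $\mathbb E$ for expectation in the stationary process.

**Regret.** Fix $\gamma\in(0,1)$, and define returns as $(1-\gamma)\sum_t\gamma^tr_t$. Let $V^Y,Q^Y$ be the true values of $Y$, and $V^*,Q^*$ the optimal values under perfect observation. The regret

$$\operatorname{Reg}(X)=\sum_sP(s)\,[V^*(s)-V^Y(s)]=\sum_sP(s)V^*(s)-\rho(X)$$

is what a perfectly observant optimal agent would gain by taking over at a random time. An optimal policy applied directly to the noisy observations errs with probability at most $\nu$ per step. It therefore loses at most $\nu/(1-\gamma)$ from any state.

### 2.2 Learning dynamics

For a function $f$ of observations, put

$$q_f(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s',o'}T(s,a,s')O(s',o')f(o').$$

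The observation qualities $\bar V$ solve one of two equations:

$$\bar V(o)=\sum_{s,a}B(o,s)\,X(o,a)\,q_{\bar V}(s,a)\qquad\text{(standard)},$$

$$\bar V(o)=\sum_{s,a}B(o,s)\,Y(s,a)\,q_{\bar V}(s,a)\qquad\text{(resampled)}.$$

The first is the usual temporal-difference limit [2]. The second is the formula printed in [1], in which the agent's own action is averaged over a fresh observation. Applying the formulas of [1] to state–observation pairs gives the first. Our results hold for both unless we say otherwise.

Define

$$\bar Q(o,a)=\sum_sB(o,s)q_{\bar V}(s,a),\qquad U(o)=\max_a\bar Q(o,a),\qquad G(o,a)=\sum_sB(o,s)q_U(s,a).$$

All these quantities lie in $[0,1]$. With $X(o,a)\propto e^{\beta\theta(o,a)}$ and learning rate $\alpha\in(0,1]$, the dynamics of [1] read

$$\theta_{t+1}=(1-\alpha)\theta_t+\alpha G(\theta_t).\tag{1}$$

A policy is a fixed point when $X\propto e^{\beta G}$.

Throughout, $c=\ln M/\beta$ and $x_+=\max(x,0)$. If $X\propto e^{\beta\theta}$, then at each observation

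$$X(a)\ge M^{-1}e^{-\beta(\max\theta-\theta(a))},\qquad \max\theta\le\sum_aX(a)\theta(a)+c.\tag{2}$$

The second inequality holds because the entropy of $X$ is at most $\ln M$.

## 3 Derivation

### 3.1 Fixed points

A learner can misjudge a state badly only if it rarely goes there. If a better policy would go there often, the way must lead through actions that the learner considers costly. As long as it estimates those costs correctly, they offset the opportunity it misses.

**Theorem 1.** *In every environment with noise level at most $\nu$, every fixed point satisfies, for all $k\ge0$,*

$$\operatorname{Reg}(X)\le(\gamma-k)_++\frac{3\ln M}{\beta(1-\gamma)^2}+\frac{2\tilde\nu\,e^{\beta k}}{1-\gamma}.$$

*Here $\tilde\nu=\nu$ under standard evaluation, and $\tilde\nu=4M\nu e^{\beta\gamma}/(1-\gamma)$ under resampled evaluation.*

Exponential bounds on likelihood ratios are familiar from regularized reinforcement learning, for example [13]. The sharp exponent here comes from stopping the comparison when a cost budget is spent.

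*Proof.* **Qualities.** Put $W=\max_aG$ and $D=U-\bar V$. We first show that

$$\max(W-U,\;D)\le\frac c{1-\gamma}+\zeta\tag{3}$$

for a function $\zeta\ge0$ with $\nu+\mathbb E\zeta\le\tilde\nu$.

Let $\bar T_a(o,o')=\sum_{s,s'}B(o,s)T(s,a,s')O(s',o')$, and let $\bar T_X$ be its average over $a\sim X(o,\cdot)$. The stationary law of the observation is invariant under $\bar T_X$. Also, $G(\cdot,a)=\bar Q(\cdot,a)+\gamma\bar T_aD$.

Let $\xi=\bar V-\sum_aX\bar Q$, so that $D+\xi\ge0$. Under standard evaluation $\xi=0$. Under resampled evaluation,

$$|\xi(o)|\le\sum_sB(o,s)(1-O(s,o)).$$

Hence $|\xi|\le1$ and $\mathbb E|\xi|\le1-(1-\nu)^2\le2\nu$.

The second inequality in (2) gives

$$(W-U)+(D+\xi)\le c+\gamma\bar T_XD.$$

If $a$ maximizes $\bar Q(o,\cdot)$, then $U(o)\le G(o,a)+\gamma\bar T_a|\xi|(o)$. Thus $U(o)>W(o)$ forces $W(o)-G(o,a)<\gamma$, and then $X(o,a)\ge e^{-\beta\gamma}/M$. It follows that

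$$(U-W)_+\le\chi:=Me^{\beta\gamma}\,\bar T_X|\xi|.$$

The function $F=(W-U)_++(D+\xi)+|\xi|$ dominates both $W-U$ and $D$. By the last two displays,

$$F\le c+\gamma\bar T_XF+\chi+|\xi|.$$

This proves (3) with $\zeta=(I-\gamma\bar T_X)^{-1}(\chi+|\xi|)$. Under standard evaluation $\zeta=0$. Otherwise $\mathbb E\zeta\le2\nu(Me^{\beta\gamma}+1)/(1-\gamma)$, as required.

**Change of measure.** Draw $s_0\sim P$ and follow a deterministic optimal state policy, while still generating observations $o_t$. Write $\mathbb E^*$ for this process. Define

$$\ell_t=-\beta^{-1}\ln X(o_t,a_t)\ge0,\qquad\tau=\inf\Big\{t:\sum_{j<t}\ell_j>k\Big\}.$$

The probability of a path up to $(s_t,o_t)$ in this process is $\exp(\beta\sum_{j<t}\ell_j)$ times its probability in the learner's stationary process. Therefore, for $f\ge0$,

$$\mathbb E^*[f(s_t,o_t);\,t<\tau]\le e^{\beta k}\,\mathbb Ef(s,o).\tag{4}$$

We apply this to $f(s,o)=\zeta(o)+1-B(o,s)$. The mean of $1-B(o,s)$ is the probability that two independent draws from $B(o,\cdot)$ differ. Each draw differs from $o$ with overall probability at most $\nu$, so $\mathbb Ef\le\mathbb E\zeta+2\nu$.

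**Rewards.** Since $q_U(s,a)\le G(o,a)+1-B(o,s)$, equations (2) and (3) give

$$q_U(s_t,a_t)\le U(o_t)-\ell_t+c+\frac c{1-\gamma}+f(s_t,o_t).$$

The left side is the conditional mean of $(1-\gamma)r_t+\gamma U(o_{t+1})$. Multiply by $\gamma^t\mathbf 1_{t<\tau}$, take expectations and sum over $t$. The terms in $U$ telescope. Rewards from time $\tau$ onward contribute at most $\gamma^\tau$, and $U\ge0$. With (4) we obtain

$$\sum_sP(s)V^*(s)\le\mathbb EU+\mathbb E^*\Big[\gamma^\tau-\sum_{t<\tau}\gamma^t\ell_t\Big]+\frac{2c}{(1-\gamma)^2}+\frac{e^{\beta k}(\mathbb E\zeta+2\nu)}{1-\gamma}.$$

If $\tau=\infty$, the bracket is nonpositive. Otherwise $\tau\ge1$, and the bracket is at most $\gamma^{\tau-1}(\gamma-k)\le(\gamma-k)_+$.

Under both evaluations $\mathbb E\bar V=(1-\gamma)\rho+\gamma\mathbb E\bar V$, so $\mathbb E\bar V=\rho$. By (3), $\mathbb EU\le\rho+c/(1-\gamma)+\mathbb E\zeta$. Collecting terms proves the theorem. ∎

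**Several agents.** Consider an ergodic stochastic game in which the agents' observations are independent given the state, as in [1]. At a joint fixed point, averaging over the others' state policies leaves each agent at a fixed point of a single-agent environment. Theorem 1 therefore bounds each agent's gain from any unilateral deviation, even a perfectly observant one. If $\beta$ is large and $\tilde\nu e^{\beta\gamma}$ is small, the state policies form an approximate Nash equilibrium of the fully observed game started from $P$.

### 3.2 Trajectories

Along a trajectory the stationary distribution moves, and states that were neglected can become important. Our guarantee now depends on $Z$. The proof uses the $L^p$ method of Munos [7].

**Theorem 2.** *Suppose $\gamma+\gamma^2<1$. There are constants $C,n$, depending only on $\gamma$ and $M$, such that every trajectory in every environment with $Z$ states and noise level at most $\nu$ satisfies*

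$$\limsup_{t\to\infty}\operatorname{Reg}(X_t)\le\frac{c+\nu}{1-\gamma-\gamma^2}+C\big[\nu\,(2Me^\beta)^{2Z}\big]^{1/n}.$$

*Proof.* Let $\mu$ be the stationary distribution under uniformly random actions. For large $t$, (1) gives $Y_t\ge e^{-\beta}/(2M)$.

By the Markov chain tree theorem [14], the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the products of the $Z-1$ transition probabilities. Hence

$$\Lambda^{-1}\le P_t/\mu\le\Lambda,\qquad\Lambda=(2Me^\beta)^Z.$$

Choose $n\ge1$ so that $\gamma_1=\gamma M^{1/n}$ satisfies $\gamma_1+\gamma_1^2<1$. Let $\|\cdot\|$ be the norm of $L^n(\mu)$, and put $\mathcal Mf(s)=\max_a\sum_{s'}T(s,a,s')f(s')$. Since $\sum_a\mu T_a=M\mu$, Jensen's inequality gives $\gamma\|\mathcal Mf\|\le\gamma_1\|f\|$ for $f\ge0$.

**Effect of the noise.** Put $y(o)=1-B(o,o)+2\nu$. We have $\mathbb E[1-B(o,o)]\le\nu$, and observation $o$ has probability at least $P_t(o)/2$. Thus $\|y\|=O((\Lambda\nu)^{1/n})$.

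Let $G^Y=(1-\gamma)r+\gamma T\max_bQ^Y$, and put $d=|\bar V-V^Y|$ and $e=\max_a|G-G^Y|$. Replacing $B$ and $O$ by the identity, and $X$ by $Y$, in the defining equations gives

$$d\le y+\gamma\mathcal Md,\qquad e\le y+\gamma\mathcal My+\gamma^2\mathcal M^2d.$$

So $\|e_t\|=O((\Lambda\nu)^{1/n})$ for large $t$.

**Contraction.** Put

$$u_t=V^*-V^{Y_t},\qquad f_t=\max_a(\theta_t-Q^*)_++\max_a(Q^*-\theta_t)_+.$$

By (2), $\sum_aX_t\,(V^*-Q^*)\le f_t+c$. Also, $0\le Q^*-G^{Y_t}\le\gamma^2\mathcal M^2u_t$. Since $f_t$ is convex in $\theta_t$, we get

$$u_t\le f_t+c+\nu+\gamma\mathcal Mu_t,\qquad f_{t+1}\le(1-\alpha)f_t+\alpha(\gamma^2\mathcal M^2u_t+2e_t).$$

Let $b=(c+\nu)/(1-\gamma-\gamma^2)$. The functions $\tilde u_t=(u_t-b)_+$ and $\tilde f_t=(f_t-\gamma^2b)_+$ satisfy the same two inequalities without the term $c+\nu$. Hence $\|\tilde u_t\|\le\|\tilde f_t\|/(1-\gamma_1)$ and

$$\|\tilde f_{t+1}\|\le\Big(1-\alpha+\frac{\alpha\gamma_1^2}{1-\gamma_1}\Big)\|\tilde f_t\|+2\alpha\|e_t\|.$$

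Thus $\limsup\|\tilde u_t\|=O((\Lambda\nu)^{1/n})$, uniformly in $\alpha$. Finally, $\operatorname{Reg}(X_t)\le b+\Lambda^{1/n}\|\tilde u_t\|$. ∎

## 4 Test environments

Two environments show how sharp these guarantees are.

### 4.1 A missed opportunity

**Environment description.** There are three states: *low*, *mid* and *high*. In *mid*, the action *stay* pays $x$ and keeps the state, while every other action pays $0$ and leads to *high*. The states *low* and *high* pay $0$ and $1$, and they persist under all actions. With probability $\eta$, any transition is replaced by a reset, which leads to *mid* with probability $p\in(0,1)$ and otherwise to *low*.

We consider two sensors. The *one-sided* sensor reports *low* as *high* with probability $\nu$ and makes no other error. The other has uniform noise.

**Results.** Fix $\gamma$ and $M$. Let $\mathcal R(\beta,\nu)$ be the supremum of the regret over all fixed points of all environments with noise level at most $\nu$.

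**Theorem 3.** *Let $\beta\to\infty$ and $\nu\to0$ with $\ln(1/\nu)/\beta\to\kappa\in[0,\infty]$. Under standard evaluation,*

$$\mathcal R(\beta,\nu)\to(\gamma-\kappa)_+.$$

*Under resampled evaluation, $\liminf\mathcal R\ge(\gamma-\kappa)_+$, and $\mathcal R\to0$ if $\kappa>2\gamma$. Under either evaluation, if $\kappa<\gamma$, the worst regret stays bounded away from zero even for uniform noise.*

*Proof.* The upper bounds follow from Theorem 1. In the standard case, take $k<\kappa$ and let $k\uparrow\kappa$, or take $k=0$ if $\kappa=0$. In the resampled case, take $k=\gamma$.

For the lower bounds, fix $\kappa<k<x<\gamma$ and a small $\eta$. Let

$$\mathcal K=\{\theta\in[0,1]^{3\times M}:\ \theta(\textit{mid},\textit{stay})\ge\theta(\textit{mid},a)+k\ \text{ for all }a\ne\textit{stay}\}.$$

Uniformly on $\mathcal K$, we have $1-X(\textit{mid},\textit{stay})\le Me^{-\beta k}=o(\nu)$. Flow balance gives

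$$P(\textit{low})=1-p,\qquad P(\textit{high})\le p\,[1-Y(\textit{mid},\textit{stay})]/\eta.$$

For the one-sided sensor, $P(\textit{high})=o(\nu)$, so $B(\textit{high},\textit{low})\to1$. For uniform noise, choose $p=\eta^2$. Then $P(\textit{high})\le(\eta+o(1))\nu$, while false reports of *high* from *low* have probability $(1-p)\nu/3$.

In both cases, $B(\textit{high},\textit{low})$, $B(\textit{low},\textit{low})$ and $B(\textit{mid},\textit{mid})$ are eventually $1-O(\eta)$. Here and below the implied constants depend only on $\gamma$.

The larger of $\bar V(\textit{high})$ and $\bar V(\textit{low})$ is therefore at most $\gamma$ times itself plus $O(\eta)$. So $\bar V$ and $U$ are $O(\eta)$ at both observations. Similarly,

$$\bar V(\textit{mid})=(1-\gamma)x+\gamma\bar V(\textit{mid})+O(\eta).$$

It follows that $G(\textit{mid},\textit{stay})\ge x-O(\eta)$, whereas $G(\textit{mid},a)=O(\eta)$ for the other actions.

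For small $\eta$, the continuous map $G$ thus sends the compact convex set $\mathcal K$ into itself. Hence $\mathcal K$ traps the dynamics at every learning rate, and it contains a fixed point by Brouwer's theorem.

Throughout $\mathcal K$, we have $V^*(\textit{mid})\ge\gamma-O(\eta)$, $V^Y(\textit{mid})\le x+O(\eta)$ and $P(\textit{mid})\to p$. The regret is asymptotically at least $p(\gamma-x-O(\eta))>0$. For the one-sided sensor, let $\eta\to0$, $p\to1$ and $x\to\kappa$. ∎

The agent could avoid this trap by exploring more, but exploration has its own cost.

**Corollary.** *For fixed $\gamma$ and $M$, under either evaluation,*

$$\inf_{\beta>0}\mathcal R(\beta,\nu)=\Theta\big(1/\ln(1/\nu)\big)\qquad(\nu\to0).$$

*Proof.* For the upper bound, take $\beta=\frac14\ln(1/\nu)$ and $k=\gamma$ in Theorem 1.

If $\beta\ge(2/\gamma)\ln(1/\nu)$, Theorem 3 applied along subsequences gives $\mathcal R\ge\gamma/2-o(1)$. For smaller $\beta$, take a single state in which one action pays $\min(1,1/\beta)$ and the others pay $0$. The fixed point errs with probability at least $1/4$, so its regret is at least $\frac14\min(1,1/\beta)$. ∎

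### 4.2 A carousel

**Environment description.** Let $M\ge12$ be even, and give action $a\in\mathbb Z_M$ the angle $\varphi_a=2\pi a/M$. Distances between angles are measured on the circle. A hub is joined to $M$ rooms by $M$ corridors of length $L$.

- From the hub, the agent enters the first cell of a uniformly random corridor.
- In cell $(j,k)$ of corridor $j$, action $j$ moves one step toward room $j$. The opposite action $j'=j+M/2$ moves one step toward the hub. Other actions leave the agent in place.
- Room $j$ has $M$ states $[j,b]$, where $b$ is a target. Action $a$ pays $1$ if $|\varphi_a-\varphi_b|\le\delta$. All other rewards in the environment are $0$.
- Whatever its action, the agent leaves room $j$ for cell $(j,L)$ with probability $\eta$. On entry, and at each further step in the room, the target is drawn from

$$w_j(b)=\tfrac1M\big[1+\tfrac12\cos(\varphi_b-\varphi_j-\pi/4)\big].$$

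Thus $Z=1+ML+M^2$. The task is easy: all rooms are equally good, and the agent only has to point at the target it sees.

**Results.** Under noise, every rare observation inherits the action that is best on average in the currently occupied room. In the corridors, that action leads to a different room. The agent is moved on before it has learned its targets, and noise erases what it has learned before it returns.

**Theorem 4.** *Fix $\gamma,\varepsilon\in(0,1)$. There are positive constants $M,C,\beta_0,\alpha_0$ with the following property. For every $\beta\ge\beta_0$ and $0<\nu\le e^{-2\beta}$, there is an environment with $M$ actions and at most $C\ln(1/\nu)/\beta$ states in which, for every $\alpha\le\alpha_0$:*

*(a) under perfect observation, every trajectory has $\liminf\rho(X_t)\ge1-\varepsilon$;*

*(b) under uniform noise $\nu$, every fixed point has $\rho\ge1-\varepsilon$;*

*(c) under uniform noise $\nu$, Lebesgue-almost every initial policy gives $\limsup\rho(X_t)\le\varepsilon$.*

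The rotation resembles a traveling bump in a ring network with asymmetric coupling [15]. The last step of the proof adapts the usual argument for avoiding unstable fixed points [16].

*Proof.* **Parameters.** Put $\delta=\varepsilon/3$ and

$$A=\frac{1-\gamma}{2M}\sum_{|\varphi_a|\le\delta}\cos\varphi_a,\qquad K=2\beta AL.$$

Then $0<A\le1/4$, and $A$ has a positive limit as $M\to\infty$. Let $L$ be the least integer with

$$K\,[\cos(\pi/M)-\cos(2\pi/M)]\ge40\ln(1/\nu).\tag{5}$$

Since $\ln(1/\nu)/\beta\ge2$, this gives the stated bound on $Z$. It also gives $K\ge30$.

We choose $M$ large and $\alpha_0<1/2$ small, then $\beta_0$ large, and finally $\eta\le\nu$ depending on $\beta$ and $\nu$. A quantity is *negligible* if it is $O(\nu^a)$ for some fixed $a>0$, with constants depending only on $\gamma$ and $\varepsilon$. The numbers $\beta,L,K,Z$ are all $O(\ln(1/\nu))$, so multiplying by them preserves negligibility.

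We identify tables $\theta$ that differ by a constant in each row. The norm $\|\theta\|$ is the largest difference between two entries of one row. Every trajectory enters $\mathcal D=\{\|\theta\|\le3/2\}$ and stays there. On $\mathcal D$ we have $X\ge\nu^{3/4}/M$, so

$$|\ln Y-\ln X|=O(\nu^{1/4}).\tag{6}$$

**The update.** When each room is regarded as one node, the environment is a tree. Flow balance gives room $j$ the probability $P(\text{hub})e^{u_j}/(M\eta)$, where

$$u_j=\sum_{k=1}^L\ln\frac{Y((j,k),j)}{Y((j,k),j')}.$$

Put $p_j=e^{u_j}/\sum_le^{u_l}$ and $m(\theta)=\sum_jp_je^{i\varphi_j}$. As $\eta\to0$, the stationary distribution tends to $P_0([j,b])=p_jw_j(b)$, with no mass outside the rooms.

In this limit, the belief at $o$ is a mixture of the point mass at $o$ and $P_0$. The point mass has weight

$$v(o)=\frac{(1-\nu)P_0(o)}{(1-\nu)P_0(o)+\nu/Z}.$$

For $z\in\mathbb C$, define the row $h_z(a)=A\operatorname{Re}(ze^{-i\varphi_a})$. Its norm is at most $|z|/2$. Transitions from room states do not depend on the action, so continuation values contribute only row constants. Averaging the rewards over $P_0$ then shows that the limit of $G$ is

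$$G_0(o,\cdot)=v(o)(1-\gamma)r(o,\cdot)+(1-v(o))\,h_{e^{i\pi/4}m}.\tag{7}$$

Replacing each maximum in $U$ by a fixed action gives finitely many *branches* of $G$. Every observation has probability at least $\nu/Z$. Hence each branch is real-analytic in $(\theta,\eta)$, including at $\eta=0$, where it equals $G_0$. The map $G$ is a continuous selection of these branches.

We can therefore choose $\eta$ so that, on $\mathcal D$, both $G$ and all its branches differ from $G_0$ by maps with norm and Lipschitz constant at most $\nu$. We also make the mass outside the rooms at most $\nu$ on $\mathcal D$, with or without noise.

Under perfect observation, the room rows of $G$ equal $(1-\gamma)r$ exactly. So eventually $\rho\ge1-\nu-Me^{-\beta(1-\gamma)/2}$, which proves (a).

**Reduction to the plane.** Take a noisy trajectory and start the clock when it is in $\mathcal D$. Define $z_0=0$ and

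$$z_{t+1}=(1-\alpha)z_t+\alpha e^{i\pi/4}m(\theta_t).\tag{8}$$

Then $|z_t|\le1$. By (1) and (7), for large $t$,

$$\|\theta_t(o,\cdot)-h_{z_t}\|\le2\nu+2\omega_t(o),\qquad\omega_t(o)=\sum_{l<t}\alpha(1-\alpha)^{t-1-l}v_l(o).\tag{9}$$

In the corridors $\omega_t=0$. With (6), this gives

$$u_j=K\operatorname{Re}(z_te^{-i\varphi_j})+O\big(\nu^{1/4}\ln(1/\nu)\big).\tag{10}$$

Hence $|m(\theta_t)-\hat m(z_t)|\le\sigma:=\nu^{1/5}$, where $\hat m$ is the gradient of the convex function

$$z\mapsto K^{-1}\ln\sum_j\exp\big(K\operatorname{Re}(ze^{-i\varphi_j})\big).$$

This function is invariant under the reflections of the regular $M$-gon. By monotonicity of the gradient, $\hat m(z)$ and $z$ lie on the same side of every mirror line. The angle between them is thus at most $\pi/M$.

As a function of $x=K|z|$, the radial component of $\hat m$ vanishes at $0$. Its derivative is the variance of $\cos(\varphi_j-\arg z)$ under weights that are each at least $e^{-2x}/M$. This variance is at least $e^{-2x}/2$, so $|\hat m(z)|\ge\min(x,1)/5$.

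The angle from $z$ to $e^{i\pi/4}\hat m(z)$ lies in $[\pi/6,\pi/3]$. Therefore both the radial and the tangential component of $e^{i\pi/4}m(\theta_t)$, relative to $z_t$, are at least

$$\tfrac1{10}\min(K|z_t|,1)-\sigma.$$

We may assume $\sigma\le1/40$. If $\sigma\le|z_t|\le1/20$, then (8) gives $|z_{t+1}|\ge|z_t|+\alpha\sigma$. If $|z_t|\ge1/20$, both components are at least $1/20$, and $|z_{t+1}|\ge1/20$. So every trajectory is of one of two kinds:

- *rotating*, with $|z_t|\ge1/20$ for all large $t$;
- *balanced*, with $|z_t|<\sigma$ for all large $t$.

**Rotating trajectories earn little.** By (8), the angle $\psi_t=\arg z_t$ advances by between $\alpha/25$ and $20\alpha$ per step. If $|\psi_t-\varphi_j|>2\pi/M$, then (5) and (10) give $p_j\le2\nu^2$. In that case $v\le2Z\nu$ at all observations of room $j$.

A passage of $\psi_t$ through the remaining arc lasts at most $100\pi/(M\alpha)+1$ steps. Successive passages are at least $1/(4\alpha)$ steps apart. Summing over past passages, with $\sum_{l\ge0}e^{-l/4}<5$, gives

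$$\limsup_t\omega_t(o)\le2Z\nu+5\,(100\pi/M+\alpha).$$

Put $\Delta=A[\cos(\pi/M)-\cos\delta]/20$, which has a positive limit as $M\to\infty$. By (9) and our choice of constants, every row of $\theta_t$ is eventually within $\Delta/2$ of $h_{z_t}$.

At every observation, each action farther than $\delta$ from $\psi_t$ then trails the action nearest to $\psi_t$ by at least $\Delta/2$. These actions have total probability at most $Me^{-\beta\Delta/2}\le\delta$. The other actions pay only if the target is within $2\delta$ of $\psi_t$. In any room, this has probability at most $3\delta/\pi+3/(2M)\le2\delta$. Thus eventually $\rho\le3\delta=\varepsilon$.

**Fixed points earn much.** Along a balanced trajectory, $m$ and all $p_j-1/M$ are eventually $O(K\sigma)$, and $1-v=O(\nu)$ in all rooms. By (7), the trajectory eventually stays in the closed ball $\mathcal B$ of radius $\nu^{1/6}$ around $\theta^*=(1-\gamma)r$. On this ball,

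$$\rho\ge1-2\nu-Me^{-\beta(1-\gamma)/2}\ge1-\varepsilon.$$

For a constant trajectory, $z_t$ converges by (8), so the trajectory cannot be rotating. This proves (b).

**Almost no trajectory is balanced.** Define the real-linear map

$$\lambda(d)=\frac\beta M\sum_je^{i\varphi_j}\sum_k\big[d((j,k),j)-d((j,k),j')\big].$$

Let $Jd$ be the table with zero room rows and all other rows equal to $h_{e^{i\pi/4}\lambda(d)}$. Direct computation gives

$$|\lambda(d)|\le\beta L\|d\|,\qquad\|Jd\|\le\tfrac12|\lambda(d)|,\qquad\lambda(Jd)=\tfrac K2e^{i\pi/4}\lambda(d).$$

On $\mathcal B$, the corridor policies and the weights $p_j$ are negligibly far from uniform. The derivatives of $\ln Y$ and $\ln X$ in the corridors differ by $O(\beta\nu)$. So the derivative

$$\mathrm dm=\sum_jp_j(e^{i\varphi_j}-m)\,\mathrm du_j$$

differs negligibly from $\lambda$. In the rooms, $1-v$ and its derivative are negligible. By (7), $\mathrm dG_0-J$ is negligible on $\mathcal B$.

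One step of (1) therefore changes the difference $d$ of two points of $\mathcal B$ into

$$d'=(1-\alpha)d+\alpha(Jd+e),\qquad\|e\|\le\frac{\|d\|}{2\beta L}\le\frac{\|d\|}2.\tag{11}$$

If $d$ lies in the cone $\|d\|\le|\lambda(d)|$, then

$$\|d'\|\le|\lambda(d)|,\qquad|\lambda(d')|\ge\Big(1-\frac{3\alpha}2+\frac{\alpha K}{2\sqrt2}\Big)|\lambda(d)|\ge(1+\alpha)|\lambda(d)|.$$

So the difference remains in the cone and grows. Two distinct trajectories with such a difference cannot both stay in $\mathcal B$.

The cone contains the line spanned by any nonzero $Jd$. The compact set $\mathcal N$ of points that never leave $\mathcal B$ meets every parallel line at most once. By Fubini's theorem it has measure zero.

Formula (11) also holds for the derivative at $\theta^*$ of each branch of the map (1). That derivative is invertible: nonzero vectors in the cone have nonzero image, and all others satisfy $\|d'\|\ge(1-2\alpha)\|d\|$. By analyticity, each branch is a local diffeomorphism outside a null set. Preimages of null sets under (1) are therefore null.

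Every balanced trajectory eventually enters $\mathcal N$, so the initial points of balanced trajectories form a null set. This proves (c). ∎

In the carousel, $V^*=1-O(\nu)$ in the rooms, so rotating trajectories have regret at least $1-\varepsilon-O(\nu)$. For large $\beta$ and $Z$, Theorem 4 thus produces almost total failure with at most $Z$ states at $\nu=e^{-\beta Z/C}$. When $\gamma+\gamma^2<1$, Theorem 2 rules out such failure for $\nu\le e^{-3\beta Z}$.

## 5 Discussion

Faint noise can cost a learner far more than it costs an agent that knows its task. Acting through noise $\nu$ costs $O(\nu)$. The worst fixed point costs $\Theta(1/\ln(1/\nu))$ even at the best intensity of choice. A learning trajectory can lose almost everything.

**Potential applications.** In terms of the scaled intensity of choice $\beta'=(1-\gamma)\beta$ used in [1], the asymptotically safe region for fixed points under standard evaluation is

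$$\beta'\,\frac{\gamma}{1-\gamma}<\ln\frac1\nu.$$

Exploitation and foresight thus share one budget, set by the quality of perception. This agrees qualitatively with the hyperparameter grids of [1], although those concern hidden states rather than faint noise. Theorem 4 adds a caution for modelers: inspecting all fixed points and simulating the noiseless model can both miss the typical behavior of the noisy one.

**Future directions.** The carousel uses the infinite-batch limit, in which the environment reaches stationarity between updates and rare observations are updated as fast as common ones. We make no claim about online learners. We also leave open whether Theorem 2 extends to all discount factors, and where in $[\gamma,2\gamma]$ the threshold for resampled evaluation lies.
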